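# Survivable Network Design with Degree Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lau, Naor, Salavatipour and Singh gave a $(2,2B_v+3)$-approximation algorithm for edge-connectivity SURVIVABLE NETWORK DESIGN in undirected graphs with integer degree bounds $B_v$, with average degree at most 2 above the average bound. They gave the same bicriteria guarantee for element connectivity with degree bounds on the terminals. We present a short, self-contained proof of these results, with the sharper degree bound $2B_v+2$ that Louis and Vishnoi obtained for edge connectivity. The usual analysis redistributes tokens inductively in a laminar family and treats sets differently according to their number of children. We replace it by one local inequality and a telescoping sum.

## 1. INTRODUCTION

A network should be cheap, should survive failures, and should not overload any node. The SURVIVABLE NETWORK DESIGN problem (SNDP) with degree constraints models these three demands: it asks for a cheapest subgraph with prescribed connectivities in which each vertex $v$ has degree at most $B_v$. Feasibility alone is NP-hard to decide, so one looks for bicriteria guarantees. On a feasible instance, an $(\alpha,\beta(B_v))$-approximation algorithm meets all connectivity requirements, pays at most $\alpha$ times the optimum, and gives each $v$ degree at most $\beta(B_v)$.

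The main theorem of Lau, Naor, Salavatipour and Singh [7] is a $(2,2B_v+3)$-approximation. Their algorithm is simple, and the difficulty lies in the counting argument showing that it can always take a step. The purpose of this paper is to remove most of that difficulty.

### 1.1 Previous Work

Jain [6] introduced iterative rounding to obtain a 2-approximation without degree bounds. He describes an extreme point of the linear relaxation by a laminar family, and then counts edge endpoints; see also Vazirani [13, Chapter 23]. The result was extended to element connectivity in [3, 4].

Without degree bounds, short counting arguments are known. Nagarajan, Ravi and Singh [12] use fractional tokens in the manner of [1], and Chekuri and Rukkanchanunt [2] use a related invariant. These arguments assume that every edge has value below $1/2$ and every tight constraint has an integer right-hand side. With degree bounds, one of these assumptions is lost. Rounding an edge at a constrained vertex leaves a fractional bound there, while declining to round it leaves an edge of large value.

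Lau et al. [7] allow fractional bounds and add three cases to the induction in [13]. Lau and Singh [9] obtained a degree violation that is additive in the largest requirement. Louis and Vishnoi [11] improved $2B_v+3$ to $2B_v+2$, and Lau and Zhou [10] unified, simplified and improved these results. The book [8] gives a general account of the method. To our knowledge, the existing proofs with degree bounds all retain an inductive token argument with a case analysis. The closest to ours is that of [11, Section 4]. It has three base cases, four inductive cases with subcases, and three auxiliary claims.

### 1.2 Results

Graphs are undirected and loopless, and costs are nonnegative rationals. The requirements $r_{ij}=r_{ji}$, the degree bounds $B_v$, and the bounds $U_e$ on the number of copies of each edge are nonnegative integers. In the edge-connectivity problem, each pair $i,j$ must be joined by $r_{ij}$ edge-disjoint paths.

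**THEOREM 1.1.** *Edge-connectivity SNDP with degree constraints has a polynomial time $(2,2B_v+2)$-approximation algorithm whose output has average degree at most $2+\frac1{|V|}\sum_v B_v$.*

In the element-connectivity problem, some vertices are *terminals*, and only terminals have requirements and degree bounds. The *elements* are the edges and the non-terminals. The $r_{ij}$ paths must be element-disjoint.

**THEOREM 1.2.** *Element-connectivity SNDP with degree constraints on terminals has a polynomial time $(2,2B_v+2)$-approximation algorithm.*

These contain Theorems 1.1 and 1.2 of [7]. As in that paper, the constrained vertices may also have integer lower bounds on their degrees, and these are not violated. Weakly supermodular requirements are also allowed, with polynomial running time given a separation algorithm. Our contribution is the proof rather than the guarantees. We do not treat the results of [7] on directed graphs, hardness or order constraints.

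### 1.3 Techniques and Overview

We use the method of [7], which alternates between rounding edges and deleting degree constraints. In the spirit of [9, 10], we round an edge only when neither end is constrained, so the degree bounds stay integral. Our vertex weights are the initial tokens of [11]. Our quantity $q(S)$ is twice the *corequirement* of [11, 13], and sets with $q(S)=1$ play a special role there too.

The simplification is to compare each set $S$ with its child $R$ of largest corequirement. A triangle inequality bounds $|q(S)-q(R)|$ by the contribution of the rest of $S$. Linear independence makes this bound strict, and parity then improves it by 2. The result is inequality (3) below.

Special cases of this reasoning are known. It is used in [11, Claim 4.6] for certain sets with two children. With $R=\emptyset$ and all edge values below $1/2$, it gives the local inequality of [2, 12]. We observe that the two-sided form covers leaves, internal sets, degree constraints and the root together, so that no induction is needed. The count also leaves room for one extra LP constraint, which we use to control the average degree.

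The only outside results we use are the max-flow min-cut theorem, with integrality, and the following fact [5, Chapter 6]. An optimal extreme point of a rational polytope can be found in polynomial time if its defining inequalities have polynomial bit size and can be separated in polynomial time.

## 2. DEGREE-CONSTRAINED SURVIVABLE NETWORK DESIGN

We prove a rounding theorem for weakly supermodular functions and derive both theorems from it.

### 2.1 Edge-Connectivity SNDP

Let $G=(V,E)$ and $n=|V|$. Write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(D)=\sum_{e\in D}x_e$ for $D\subseteq E$. A function $f:2^V\to\mathbb Z$ is *weakly supermodular* if, for all $S,T\subseteq V$, the inequality $f(S)+f(T)\le f(S')+f(T')$ holds for at least one of the pairs

$$(S',T')=(S\cup T,\ S\cap T),\qquad (S',T')=(S\setminus T,\ T\setminus S). \tag{1}$$

Given integer lower bounds $L_v$, the relaxation is

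$$
\text{(LP)}\qquad
\begin{aligned}
\text{minimize}\quad & c\cdot x\\
\text{subject to}\quad & x(\delta(S))\ge f(S) && (S\subseteq V),\\
& L_v\le x(\delta(v))\le B_v && (v\in V),\\
& 0\le x_e\le U_e && (e\in E).
\end{aligned}
$$

**THEOREM 2.1.** *Let $f$ be weakly supermodular, and let (LP) be feasible with optimal value $z_{LP}$. Then some integer vector $\hat x$ with $0\le\hat x\le U$ satisfies all cut constraints and*

$$c\cdot\hat x\le 2z_{LP},\qquad L_v\le \hat x(\delta(v))\le 2B_v+2\quad(v\in V),\qquad \sum_v\hat x(\delta(v))\le\sum_v B_v+2n.$$

*If the cut constraints can be separated in polynomial time, then $\hat x$ can be found in polynomial time.*

Two sets *intersect properly* if they are neither nested nor disjoint. In that case neither is a singleton. For all other pairs, the condition of weak supermodularity holds trivially. Thus $f$ remains weakly supermodular when each $f(\{v\})$ is raised to $\max\{f(\{v\}),L_v\}$. We do this and drop the lower bounds.

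The algorithm solves programs of the following form, where $W\subseteq V$, $K$ is an integer, and $0\le\ell\le u$ are integer vectors:

$$
\text{(LP}'\text{)}\qquad
\begin{aligned}
\text{minimize}\quad & c\cdot x\\
\text{subject to}\quad & x(\delta(S))\ge f(S) && (S\subseteq V),\\
& x(\delta(v))\le B_v && (v\in W),\\
& 2x(E)\le K,\qquad \ell\le x\le u.
\end{aligned}
$$

Fix an extreme point $x$ of (LP′). Let $y_e=x_e-\lfloor x_e\rfloor$ and $F=\{e:y_e>0\}$. An edge of $F$ is *light* if $y_e<1/2$, and *heavy* otherwise. Let $\chi_S\in\{0,1\}^F$ be the incidence vector of $\delta(S)\cap F$, and write $\chi_v$ for $\chi_{\{v\}}$.

Call $S$ *tight* if $x(\delta(S))=f(S)$, or if $S=\{v\}$ with $v\in W$ and $x(\delta(v))=B_v$. In both cases $y\cdot\chi_S$ is an integer. A family is *laminar* if no two of its members intersect properly. The next lemma is Jain's uncrossing lemma [6], adapted to (LP′).

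**LEMMA 2.2.** *There is a laminar family $\mathcal L$ of tight sets whose vectors $\chi_S$ are linearly independent and for which $|F|\le|\mathcal L|+1$, with equality only if $2x(E)=K$.*

**PROOF.** Let $S,T$ be tight and intersect properly. Neither is a singleton, so their cut constraints hold with equality. For either pair in (1), each edge lies in at least as many of $\delta(S),\delta(T)$ as of $\delta(S'),\delta(T')$. The pair supplied by weak supermodularity therefore satisfies

$$f(S)+f(T)=x(\delta(S))+x(\delta(T))\ge x(\delta(S'))+x(\delta(T'))\ge f(S')+f(T')\ge f(S)+f(T).$$

So $S'$ and $T'$ are tight. Since $x$ is positive on $F$, also $\chi_S+\chi_T=\chi_{S'}+\chi_{T'}$.

Let $\mathcal M$ be a maximal laminar family of nonempty tight sets. Call a tight set *bad* if its vector is not spanned by those of $\mathcal M$. Suppose there is a bad set, and choose a minimal $X\in\mathcal M\cup\{V\}$ containing a bad set $S$. The maximal members $T_1,\dots,T_k$ of $\mathcal M$ strictly inside $X$ are disjoint and contain no bad set.

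If $S$ properly intersects some $T=T_i$, replace $S$ by $S'$. This set is again bad, because $T$ and $T'\subseteq T$ are not. It agrees with $S$ outside $T$, and it contains or avoids $T$. After at most $k$ replacements, we have a bad subset of $X$ that contains or avoids each $T_i$. It can be added to $\mathcal M$, a contradiction.

Choose $\mathcal L\subseteq\mathcal M$ whose vectors form a basis for the span of the vectors of all tight sets. As $x$ is extreme, the constraints that hold with equality, restricted to $F$, span $\mathbb R^F$. No bound $\ell_e$ or $u_e$ is attained on $F$, so only $2x(E)\le K$ can contribute a further dimension. ∎

The algorithm appears in Figure 1. It never changes $f$ or the numbers $B_v$.

> 1. Set $W\leftarrow V$, $K\leftarrow\sum_v B_v$, $\ell\leftarrow0$, $u\leftarrow U$.
> 2. Repeat:
>    - (a) Find an optimal extreme point $x$ of (LP′). If $x$ is integral, return it. Otherwise set $\ell\leftarrow\lfloor x\rfloor$ and $u\leftarrow\lceil x\rceil$.
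>    - (b) If some vertex of $W$ meets at most three light edges, remove one such vertex from $W$.
>    - (c) Otherwise, choose a heavy edge $e$ with no end in $W$, and set $\ell_e\leftarrow u_e$ and $K\leftarrow K+1$.
>
> **Figure 1: The rounding algorithm**

The following lemma shows that a step is always available.

**LEMMA 2.3.** *If the extreme point $x$ is not integral, then some vertex of $W$ meets at most three light edges, or some heavy edge has no end in $W$.*

Suppose that $x$ is a counterexample, and take $\mathcal L$ from Lemma 2.2. Then $\mathcal L\ne\emptyset$. Otherwise $|F|=1$ and $2x(E)=K$, so the only fractional edge is heavy, and its end in $W$ meets no light edge.

Put $m_e=1$ for light edges and $m_e=2$ for heavy edges, and define

$$g_e=m_e-2y_e,\qquad q(S)=g\cdot\chi_S,\qquad
w(v)=\begin{cases}m\cdot\chi_v & \text{if } v\notin W,\\ \text{the number of light edges at } v & \text{if } v\in W.\end{cases}$$

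Then $0<g_e<m_e$ for all $e\in F$, and $w(v)\ge4$ for all $v\in W$. Write $w(S)=\sum_{v\in S}w(v)$. A light edge contributes 1 to each end, and a heavy edge contributes 2 to at most one end. Hence $w(V)\le2|F|$.

For $S\in\mathcal L\cup\{\emptyset,V\}$, the number $q(S)=m\cdot\chi_S-2y\cdot\chi_S$ is an integer. It is positive for $S\in\mathcal L$, and zero for $\emptyset$ and $V$. For all these sets,

$$q(S)\equiv w(S)\pmod 2, \tag{2}$$

since both sides have the parity of the number of light edges in $\delta(S)$.

Order $\mathcal L\cup\{V\}$ by inclusion, as a tree with root $V$. For a set $S$ in this tree, let $S^\circ$ consist of the vertices of $S$ that lie in no child of $S$, and put

$$t(S)=\begin{cases}1&\text{if }q(S)=1,\\2&\text{otherwise,}\end{cases}\qquad\qquad a(S)=w(S^\circ)+\sum_{C\text{ child of }S}t(C).$$

**LEMMA 2.4.** *In this setting, $a(S)\ge t(S)+2$ for every $S\in\mathcal L\cup\{V\}$.*

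**PROOF.** We may assume $a(S)\le3$, and we must show that $a(S)=3$ and $q(S)=1$. Let $R$ be a child of $S$ with largest $q(R)$, or $R=\emptyset$ if $S$ has no child. At least one of $S,R$ lies in $\mathcal L$, since $\mathcal L\neq\emptyset$. Because $a(S)\le3$, the set $S^\circ$ avoids $W$, and every child $C\ne R$ has $q(C)=t(C)=1$. We claim that

$$|q(S)-q(R)|\le p-2,\qquad\text{where } p=w(S^\circ)+\sum_{C\ne R}q(C). \tag{3}$$

Choose $\sigma=\pm1$ with $\sigma(q(S)-q(R))\ge0$. An edge in exactly one of $\delta(S),\delta(R)$ leaves $S\setminus R$. So, in every coordinate,

$$\sigma(\chi_S-\chi_R)\le\sum_{v\in S^\circ}\chi_v+\sum_{C\ne R}\chi_C. \tag{4}$$

Take the inner product with $g$, and use $g\cdot\chi_v\le m\cdot\chi_v=w(v)$ for $v\in S^\circ$. This gives $|q(S)-q(R)|\le p$. Since $0<g_e<m_e$, equality would force both equality in (4) and $\chi_v=0$ for all $v\in S^\circ$. That would be a linear dependence among the vectors of $\mathcal L$. Thus $|q(S)-q(R)|<p$. By (2), these two integers both have the parity of $w(S\setminus R)$, which proves (3).

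If $R$ is a child, then $2\le p=a(S)-t(R)\le2$. Hence $a(S)=3$ and $t(R)=1$, and (3) gives $q(S)=q(R)=1$. If $R=\emptyset$, then (3) gives $1\le q(S)\le a(S)-2\le1$. ∎

**Proof of Lemma 2.3.** Sum Lemma 2.4 over the tree. The sets $S^\circ$ partition $V$, and each $t(S)$ with $S\in\mathcal L$ occurs once on each side. Since $t(V)=2$, we get

$$2|F|\ \ge\ w(V)\ \ge\ 2(|\mathcal L|+1)+t(V)\ =\ 2|\mathcal L|+4.$$

This contradicts Lemma 2.2. ∎

**Proof of Theorem 2.1.** The first program has the same feasible set as (LP), because $2x(E)\le K$ is then the sum of the degree constraints. After step (b), let $x'=x$. After step (c), let $x'$ be $x$ with $x_e$ rounded up. This rounding decreases no cut, changes no degree in $W$, and raises $2x(E)$ by at most 1. In either case $x'$ is feasible for the next program. Together with Lemma 2.3, this shows that the algorithm is well defined.

*Termination and average degree.* A laminar family of nonempty subsets of $V$ has at most $2n-1$ members. By Lemma 2.2, the first extreme point has at most $2n$ fractional coordinates. Step (a) permanently fixes all integral coordinates, and step (c) fixes a fractional one. So (c) runs at most $2n$ times, while (b) runs at most $n$ times. Given polynomial time separation, the running time is therefore polynomial. The output $\hat x$ is feasible for the last program. It thus satisfies all cut constraints, including the degree lower bounds, and

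$$\sum_v\hat x(\delta(v))=2\hat x(E)\le K\le\sum_vB_v+2n.$$

*Cost.* Let $\Phi(x)=c\cdot(2x-\lfloor x\rfloor)$. A heavy edge has $2x_e-\lfloor x_e\rfloor\ge\lceil x_e\rceil$, so $\Phi(x')\le\Phi(x)$. The next optimum $x''$ has $c\cdot x''\le c\cdot x'$ and $\lfloor x''\rfloor\ge\ell=\lfloor x'\rfloor$, so $\Phi(x'')\le\Phi(x')$. The first value of $\Phi$ is at most $2z_{LP}$, and the last is $c\cdot\hat x$.

*Degrees.* A vertex that stays in $W$ has final degree at most $B_v$. Suppose $v$ leaves $W$ when the current point is $x$. Then $x(\delta(v))\le B_v$ and $\hat x\le\lceil x\rceil$. At most three edges at $v$ are light, and they satisfy $\lceil x_e\rceil<2x_e+1$. All other edges at $v$ satisfy $\lceil x_e\rceil\le2x_e$. Hence $\hat x(\delta(v))<2B_v+3$, and both sides are integers. ∎

**Proof of Theorem 1.1.** Let $f_r(S)=\max\{r_{ij}:i\in S,\ j\notin S\}$, with $\max\emptyset=0$. By max-flow min-cut, the cut constraints for $f_r$ express the edge-connectivity requirements and can be separated in polynomial time. In particular, $z_{LP}$ is at most the optimal cost.

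To apply Theorem 2.1, we recall why $f_r$ is weakly supermodular. It is invariant under complementation, and $f_r(X\cup Y)\le\max\{f_r(X),f_r(Y)\}$. Let $\alpha,\alpha',\beta,\beta'$ be its values on $S\cap T$, $S\cup T$, $S\setminus T$, $T\setminus S$. Then

$$f_r(S)\le\min\{\max(\alpha,\beta),\max(\alpha',\beta')\},\qquad f_r(T)\le\min\{\max(\alpha,\beta'),\max(\alpha',\beta)\}.$$

If $\alpha$ or $\alpha'$ is least among the four values, then $f_r(S)+f_r(T)\le\beta+\beta'$. Otherwise $f_r(S)+f_r(T)\le\alpha+\alpha'$. ∎

**Remark 1.** The argument for the average degree in [7, Remark 3] compares each selected edge with its LP value. This calls for a bound on the sum of those values even after degree constraints have been deleted. The constraint $2x(E)\le K$ supplies that bound explicitly.

### 2.2 Element-Connectivity SNDP

We use the reduction of Zhao, Nagamochi and Ibaraki [14], in the form given by Chekuri and Rukkanchanunt [2]. It preserves the degrees of terminals.

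**Proof of Theorem 1.2.** Replace each non-terminal $v$ by a set $Q_v$ of new vertices, giving every edge $e$ at $v$ its own end $v_e\in Q_v$. Give $v_e$ the vacuous degree bounds $0$ and $U_e$, and no requirements. For a vertex set $S$ of the new graph, let $h(S)$ count the sets $Q_v$ that $S$ *splits*, that is, meets without containing.

The function $h$ is the cut function of a hypergraph, so it is symmetric and submodular. Thus $h(S)+h(T)\ge h(S')+h(T')$ for both pairs in (1), and $f=f_r-h$ is weakly supermodular. Its cut constraints say that

$$x(\delta(S))+h(S)\ge r_{ij}\qquad\text{for all terminals } i\in S,\ j\notin S. \tag{5}$$

In the original graph, give each edge capacity $x_e$ and each non-terminal capacity 1. For fixed $i,j$, the minimum of the left side of (5) is the least capacity of a set of elements separating $i$ from $j$. Indeed, the edges of $\delta(S)$ and the non-terminals whose sets $Q_v$ are split form such a separator. Conversely, given a separator $D$, let $S$ be the set reachable from $i$ in the new graph by edges outside $D$ and by jumps within sets $Q_v$ with $v\notin D$. Copies of non-terminals in $D$ are dead ends, so $j\notin S$. Moreover, $\delta(S)\subseteq D$, and $S$ splits $Q_v$ only if $v\in D$.

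By max-flow min-cut with vertex capacities, (5) can be separated in polynomial time, and an integer vector satisfies (5) exactly when it provides the required element-disjoint paths. Costs and terminal degrees agree in the two graphs, so Theorem 2.1 completes the proof. ∎

**Remark 2.** In this reduction, $f_r(S)$ may be replaced by any integer weakly supermodular function of the set of terminals in $S$. Subtracting $h$ again gives a weakly supermodular function, so Theorem 2.1 applies. The running time is polynomial whenever the resulting cut constraints can be separated in polynomial time.
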